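\documentclass[amsmath,amssymb]{revtex4}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\EL}{\mathbb{E}_{\Lambda}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\pf}[1][Proof]{\medskip\noindent\textbf{#1}\newline}

\begin{document}

\title{\bf About the onset of the spin glass phase in the analogical Hopfield network.\\ Fluctuations of the partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Hopfield model with $N$ Ising neurons and $p$ Gaussian patterns, where $p\to\infty$ at any rate with $p/N$ bounded, on the critical line $\beta_c=(1+\sqrt{p/N})^{-1}$ and on its low temperature side. For $0\le\beta-\beta_c\ll p^{-1/6}$ we prove that the fluctuation of the logarithm of the partition function is, to leading order, the sum of a Gaussian term of variance $\frac16\ln p$ and an independent Tracy--Widom term, produced by the largest eigenvalue of the synaptic matrix. If moreover the scale of the second term is much larger than $\sqrt{\ln N}$, the Boltzmann state condenses on the top eigenvector, and we find the joint law of the overlaps. The range is sharp: for $p^{-1/6}\ll\beta-\beta_c\ll1$ both the condensation and this expansion fail. When $p/N$ is also bounded away from zero, the limit law of the free energy holds for $\pm1$ patterns as well.
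\end{abstract}

\maketitle

\section{Introduction}

Since the work of Hopfield \cite{hopfield} and of Amit, Gutfreund and Sompolinsky \cite{ags}, networks with Hebbian couplings have been among the basic disordered systems. At load $\alpha=p/N$ the ergodic phase ends on the line $\beta(1+\sqrt\alpha)=1$, where a spin glass phase begins. For a long time the rigorous theory covered only parts of the phase diagram (see \textit{e.g.} \cite{tala98,tala01}). The limit of the free energy density is now known at every temperature, for Gaussian and for binary patterns \cite{CCM,ali,BD}.

Less is known about fluctuations. For Gaussian patterns, Barra and Guerra \cite{BG} proved that $Z/\E Z$ has a log-normal limit, and that the rescaled overlaps are Gaussian, in a part of the ergodic phase. Choo and Lee \cite{CL} treat general patterns and spins at high temperature. Du, Gong, Huang and Li \cite{DGHL} reach the critical line at fixed $\alpha>0$, with a Gaussian limit of variance $\frac16\ln N$, and remark that their method extends to distance $O(N^{-1/3})$ beyond it. Their theorems concern the spherical Hopfield model, and perceptrons whose activation grows more slowly than the Hopfield one. For the Sherrington--Kirkpatrick model, the critical point and the critical window are studied in \cite{DH1,DH2,CLSX}. For spherical spins, the passage from Gaussian to Tracy--Widom fluctuations is described in \cite{BL,landon,JKOP,CWL}.

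In this paper we carry the fluctuation theorem of \cite{BG}, for Ising neurons, to the critical line and into the spin glass phase. We allow any $p\to\infty$ with $p/N$ bounded. We find the law of $\ln Z$ for $0\le\beta-\beta_c\ll p^{-1/6}$, and the law of the overlaps in the part of this range where $\beta-\beta_c\gg p^{1/6}\sqrt{\ln N/N}$. We also prove that the description breaks down for $p^{-1/6}\ll\beta-\beta_c\ll1$. The threshold is thus set by the number of patterns, and not by the number of neurons. At $\beta=1$, the case studied for binary patterns in \cite{tala01}, it lies at $p\asymp N^{3/4}$.

As in \cite{BG}, the main objects are the real moments of a normalized partition function. We normalize by the average over the eigenvectors of the synaptic matrix only, which is a spherical partition function. This average appears in \cite{comets}, and its use at criticality is due to Du and Huang \cite{DH1}. The second moment of the ratio is not enough to cover our range. The additional step is a cavity bound on the rotations of two neurons, which controls the moments of order $t\in(0,1]$ by the fourth power of an overlap. The picture of a magnetization that first appears along the top eigenvector goes back to \cite{TAP}.

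In section II we define the model, and in section III we prove the cavity bound. Section IV states the results. Section V collects the random matrix estimates, in a form that is uniform in the load. Section VI deals with the moments, and section VII with the limiting distributions. Section VIII shows that the range is sharp, section IX treats other patterns, and section X lists what remains open.

\section{Definition of the model}

Let $\xi=(\xi_i^\mu)$ be an $N\times p$ matrix of independent unit Gaussians, with rows $\xi_i\in\mathbb R^p$, and let $J=\xi\xi^T/N$ be the synaptic matrix. Throughout the paper
$$p=p_N\to\infty,\qquad \alpha=p/N\le\bar\alpha,\qquad n=\min(N,p),$$
where $\bar\alpha$ is fixed, $N$ is large, and $\beta>0$ may depend on $N$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\bar\alpha$ and on any parameter shown as a subscript. We write $\|\cdot\|_r$ for $L^r$ norms, and $O_P$, $o_P$ for orders in probability.

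With $\sigma\in\{\pm1\}^N$, and $d\mu(z)$ the standard Gaussian measure on $\mathbb R^p$, we set
\be\label{Z}
Z=2^{-N}\sum_\sigma e^{\frac\beta2\sigma\cdot J\sigma}=\int\prod_{i=1}^N\cosh(\xi_i\cdot y)\,d\mu(z),\qquad y=\sqrt{\beta/N}\,z,\qquad F=\ln Z .
\ee
Here $2^NZ$ is the function $\tilde Z_{N,p}$ of \cite{BG}. Removing the self-interactions subtracts $\frac\beta2\tr J=\frac{\beta p}2+O_P(1)$ from $F$. The Boltzmann state $\omega$ is the law of $(\sigma,z)$ with weight $\exp(\sum_i\sigma_i\xi_i\cdot y)\,d\mu(z)$. Its product over replicas is $\Omega$, and $\langle\cdot\rangle=\E\Omega(\cdot)$.

Let $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_N)$ be the spectrum of $J$, so that $\lambda_k=0$ for $k>n$. We choose the orthonormal eigenvectors $v_k$ to be Haar distributed and independent of $\Lambda$, and put $x_k=v_k\cdot\sigma$. Let $\EL$ be the expectation given $\Lambda$. For a symmetric matrix $A$, let $\cS(A)$ be the average of $\exp(\frac N2e\cdot Ae)$ over unit vectors $e\in\mathbb R^N$. Then $\EL Z=\cS(\beta\Lambda)$. We define
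\be
\bar Z=\frac Z{\cS(\beta\Lambda)},\qquad \Phi(\Lambda)=\EL F,\qquad \psi_t=\frac1t\ln\EL Z^t-\Phi\ \ge0 .
\ee
The relevant scales are
\be
\beta_c=\frac1{1+\sqrt\alpha},\quad \lambda_\pm=(1\pm\sqrt\alpha)^2,\quad \delta=\frac{(1+\sqrt\alpha)^{4/3}}{N^{1/2}p^{1/6}},\quad \tau=(\beta-\beta_c)_+,\quad s=\frac{N\delta\tau}2,\quad \cT_N=\frac{\lambda_1-\lambda_+}\delta .
\ee
We often use $N\delta^2\asymp p^{-1/3}$, $\sqrt\alpha/\delta\asymp p^{2/3}$, $N^2\delta^3\sqrt\alpha\asymp1$ and $N\delta\ge cN^{1/3}$. Finally, the spherical pressure is the $C^2$ function
\be\label{f}
f(\theta)=-\frac\alpha2\ln(1-\theta)\quad(0\le\theta\le\beta_c),\qquad
f(\theta)=f(\beta_c)+\frac{\lambda_+}2(\theta-\beta_c)-\frac12\ln\frac\theta{\beta_c}\quad(\theta\ge\beta_c).
\ee

\section{The role of the overlaps and the rotations of the neurons}

The overlaps of \cite{BG} are $q_{ab}=\sigma^a\cdot\sigma^b/N$ and $p_{ab}=z^a\cdot z^b/p$. We also use $\rho_{ab}=y^a\cdot y^b=\alpha\beta p_{ab}$. Given $\xi$ and $\sigma$, we have
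\be\label{y}
y=\frac\beta N\,\xi^T\sigma+\sqrt{\beta/N}\,g,\qquad g\ \hbox{a standard Gaussian vector}.
\ee
Let $L_{ij}=\xi_j\cdot\nabla_{\xi_i}-\xi_i\cdot\nabla_{\xi_j}$ generate the rotations of the rows $i,j$. Define the tilted average $\E^{(t)}G=\E[GZ^t/\EL Z^t]$, which leaves the law of $\Lambda$ unchanged. Primed quantities refer to the system without the neurons $1,2$, with $N'=N-2$ and $\beta'/N'=\beta/N$.

\begin{proposition}\label{cavity}
For $0\le t\le1$ let
$$\mathcal R_t=\E'^{(t)}\Big[e^{2\beta'\lambda_1'}\,\Omega'\big(e^{2|y^1|^2+2|y^2|^2}\rho_{12}^4\big)\Big].$$
Then $\E(F-\Phi)^2\le CN\mathcal R_0$, and $\E\psi_t\le CN\int_0^t\mathcal R_u\,du$ for $0<t\le1$.
\end{proposition}
\pf
By (\ref{Z}), $Z=Z'D$ with $D=\omega'(\cosh(\xi_1\cdot y)\cosh(\xi_2\cdot y))\ge1$. Let $\E_{12}$ be the average over $\xi_1,\xi_2$, and let $D_\phi$ be the value of $D$ after these two rows are rotated by the angle $\phi$. Gaussian integration gives
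$$\E_{12}DD_\phi=\tfrac12\,\Omega'\Big(e^{|y^1|^2+|y^2|^2}\big[\cosh(2\rho_{12}\cos\phi)+\cosh(2\rho_{12}\sin\phi)\big]\Big).$$
The value and the second derivative at $\phi=0$ yield
\begin{eqnarray}
\E_{12}(D-\E_{12}D)^2&=&\Omega'\big(e^{|y^1|^2+|y^2|^2}\sinh^2\rho_{12}\big),\label{varD}\\
\E_{12}(L_{12}D)^2&=&\Omega'\big(e^{|y^1|^2+|y^2|^2}\rho_{12}(\sinh2\rho_{12}-2\rho_{12})\big)\le\tfrac43\,\Omega'\big(e^{2|y^1|^2+2|y^2|^2}\rho_{12}^4\big).\label{LD}
\end{eqnarray}

Next we compare the normalizations. We have $\EL Z^t=\int Z(O\xi)^t\,dO$, with $O$ Haar distributed in $O(N)$. This is increasing in each eigenvalue, so it can only decrease if we set $\xi_1=\xi_2=0$. After doing so, $Z(O\xi)\ge Z'(B\xi')$, where $B$ is the lower right $N'\times N'$ block of $O$. In law $B=O'|B|$, with $O'$ Haar and independent of $|B|=(B^TB)^{1/2}$. All but two eigenvalues of $|B|$ equal one, so $\E|B|$ is a scalar in $[1-2/N',1]$. Since $Z'^{\,t}$ is convex in $\xi'$, Jensen's inequality in $|B|$ gives
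$$\EL Z^t\ge e^{-2\beta'\lambda_1'}\,\E_{\Lambda'}Z'^{\,t}.$$
Also $Z^t(L_{12}F)^2=Z'^{\,t}D^{t-2}(L_{12}D)^2\le Z'^{\,t}(L_{12}D)^2$. Hence $\E^{(t)}(L_{12}F)^2\le\frac43\mathcal R_t$, and the same holds for every pair $i<j$.

On $SO(N)$, the variance of a smooth function $G$ and the entropy of $G^2$ are both at most $CN^{-1}\sum_{i<j}\int(L_{ij}G)^2dO$ \cite[Theorem 5.16]{meckes}. We may average over $SO(N)$ in place of $O(N)$, because $Z$ is even in each row. The choice $G=F$ gives the first claim. The choice $G=Z^{t/2}$ gives the second by Herbst's argument, since $\partial_t\psi_t=\mathrm{Ent}_\Lambda(Z^t)/(t^2\EL Z^t)$ and $\psi_{0+}=0$. $\Box$

\section{The main results}

The assumptions $p\to\infty$ and $p/N\le\bar\alpha$ are in force in all statements. The patterns are Gaussian except in Theorem \ref{binary}.

\begin{theorem}\label{moments}
There is $c_0>0$, depending only on $\bar\alpha$, such that for large $N$, $0<\beta\le\beta_c+c_0$ and $0<t\le1$,
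$$\E(F-\Phi)^2\le C(1+N\tau^4),\qquad \E\psi_t\le Ct\,(1+N\tau^4).$$
\end{theorem}

\begin{theorem}\label{main}
Let $\beta\ge\beta_c$ and $\tau p^{1/6}\to0$. There are numbers $0\le e_N\le C(1+N\tau^4)$ and random variables $\chi_N$ such that
\be\label{expansion}
\ln Z=Nf(\beta)-\frac1{12}\ln p-e_N+\sqrt{\tfrac16\ln p}\;\chi_N+s\,\cT_N+o_P\big(\sqrt{\ln p}+s\big),
\ee
and $(\chi_N,\cT_N)$ converges in distribution to a unit Gaussian and an independent GOE Tracy--Widom variable.

If in addition $s^2/\ln N\to\infty$, then under $\langle\cdot\rangle$ we have $\beta x_1^2/(N\tau)\to1$ in probability, and for any fixed number of replicas
\be\label{overlaps}
\Big(\frac\beta\tau\,q_{ab},\ \frac{\alpha\beta^2}\tau\,p_{ab}\Big)_{a<b}\longrightarrow\big(\varepsilon_a\varepsilon_b,\ \varepsilon_a\varepsilon_b\big)_{a<b}
\ee
in distribution, where the $\varepsilon_a$ are independent uniform signs.
\end{theorem}

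\begin{theorem}\label{sharp}
Let $\tau\to0$ and $\tau p^{1/6}\to\infty$. Then $\langle x_1^2\rangle=o(N\tau)$. If $\Lambda$ is replaced by an independent copy and the eigenvectors are kept, $\ln Z$ changes by $o_P(s)$. In particular, (\ref{expansion}) fails for every choice of the numbers $e_N$.
\end{theorem}

\begin{theorem}\label{binary}
Let the $\xi_i^\mu$ be independent, with a fixed common law of variance one such that $\E e^{t\xi_i^\mu}\le e^{t^2/2}$ for all real $t$, for instance uniform on $\pm1$. Let $\beta\ge\beta_c$ and $\tau p^{1/6}\to0$, and assume
\be\label{cond}
\beta<1,\qquad \frac\alpha{(1-\beta)^2}\ln^2\frac2{1-\beta}=o\big(\sqrt{\ln p}+s\big),
\ee
which is automatic if $\liminf p/N>0$. Then, with the $e_N$ of Theorem \ref{main}, the variable
$$\frac{\ln Z-Nf(\beta)+\frac1{12}\ln p+e_N}{\sqrt{\ln p}+s}$$
has the same limits in distribution as for Gaussian patterns, along the same subsequences.
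\end{theorem}

For $p\asymp N$, the limit in (\ref{expansion}) is Gaussian when $\tau\ll N^{-1/3}\sqrt{\ln N}$, and it has both components at that scale. It is of Tracy--Widom type in the whole range $N^{-1/3}\sqrt{\ln N}\ll\tau\ll N^{-1/6}$. For $\beta=1$ and $1\ll p\ll N^{3/4}$, it is of Tracy--Widom type with $s\sim\frac12p^{1/3}$. The number $e_N$ is a median of $\psi_1$. We do not compute it, but it can be dropped when $\tau\ll N^{-1/6}p^{-1/18}$.

\section{The spectrum and the spherical partition function}

We use three known facts.

(i) For fixed $k$, the vector $((\lambda_j-\lambda_+)/\delta)_{j\le k}$ converges in distribution. The limit does not depend on the sequence $p_N$, its entries are almost surely distinct, and the first has the GOE Tracy--Widom law \cite[Theorem 1.4, Proposition 3.5]{RRV}.

(ii) For $u\ge0$, each of the events $\sqrt{\lambda_1}\ge\sqrt{\lambda_+}+u$ and $\sqrt{\lambda_n}\le\sqrt{\lambda_-}-u$ has probability at most $e^{-Nu^2/2}$ \cite[Theorem II.13]{DS}.

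(iii) $\Pp(\cT_N\ge u)\le Ce^{-cu}$. This follows from \cite[Theorem 2]{LR} for $u\delta\le\lambda_+$, and from (ii) for larger $u$.

The Marchenko--Pastur density $\varrho(E)=\frac N{2\pi E}\sqrt{(\lambda_+-E)(E-\lambda_-)}$ has mass $n$. Put $U=4\sqrt\alpha/\delta$ and $E=\lambda_+-u\delta$ with $0\le u<U$. Since $E\ge\lambda_+(1-u/U)$,
\be\label{density}
\delta\varrho(E)\le C\Big(\sqrt u+\frac u{\sqrt{U-u}}\Big),\qquad \delta\varrho(E)\ge c\sqrt u\quad\hbox{if }u\le U/2 .
\ee
The quantiles defined by $\int_{\bar\lambda_k}^{\lambda_+}\varrho=k$, $1\le k\le n$, therefore satisfy $\lambda_+-\bar\lambda_k\asymp\delta k^{2/3}$. Let $\nu$ be the counting measure of $\lambda_1,\dots,\lambda_n$ minus $\varrho(E)dE$, and put
$$\cL(\zeta)=\int\ln(\zeta-E)\,\nu(dE),\qquad S(\zeta)=\sum_{k\le N}\frac1{\zeta-\lambda_k},\qquad S_0(\zeta)=\frac N{2\zeta}\big(\zeta+1-\alpha-V_0(\zeta)\big),$$
where $V_0=\sqrt{\zeta-\lambda_+}\sqrt{\zeta-\lambda_-}$ and all branches are principal. Then $\Delta=S-S_0$ is the derivative of $\cL$, and the explicit formula gives
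\be\label{S0}
\delta\,|S_0(\zeta)-N\beta_c|\le C\big(1+|\zeta-\lambda_+|/\delta\big)\qquad(\re\zeta\ge\lambda_+).
\ee
The next lemma adapts the loop equation method of Bourgade, Mody and Pain \cite{BMP}.

\begin{lemma}\label{local}
If $\zeta=E+i\eta$ with $\eta>0$ and $\mathrm{dist}(E,[\lambda_-,\lambda_+])\le\eta$, then $\|\Delta(\zeta)\|_r\le C_r/\eta$ for all $r\ge1$.
\end{lemma}
\pf
Let $V=\zeta+1-\alpha-2\zeta S/N$, so that $V-V_0=-2\zeta\Delta/N$. Let $Q=V^2-V_0^2$ and
\be\label{M}
M(\zeta,\tilde\zeta)=\frac2N\sum_k\frac{\lambda_k}{(\zeta-\lambda_k)(\tilde\zeta-\lambda_k)}=\frac{V(\zeta)-V(\tilde\zeta)}{\zeta-\tilde\zeta}-1 .
\ee
The choice $\tilde\zeta=\bar\zeta$ shows that $\im V>0$ and $M(\zeta,\bar\zeta)\le|V|/\eta$.

On $\lambda_1>\dots>\lambda_n>0$ the eigenvalues have density proportional to $\prod_{j<k}(\lambda_j-\lambda_k)\prod_k\lambda_k^{(|N-p|-1)/2}e^{-N\lambda_k/2}$. We integrate by parts along the vector field with components $\lambda_k/(\zeta-\lambda_k)$; the boundary terms vanish. If $\Sigma$ is the sum of the components, $2\zeta$ times the divergence relative to the density equals
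$$(N+\Sigma)(p+\Sigma)-N\zeta\Sigma+\zeta\sum_k\frac{\lambda_k}{(\zeta-\lambda_k)^2},$$
and the first two terms add up to $N^2Q/4$. So, for bounded smooth $G$ with bounded gradient,
\be\label{loop}
\E[QG]=-\frac{4\zeta}{N^2}\,\E\sum_{k\le n}\frac{\lambda_k}{\zeta-\lambda_k}\Big(\frac G{\zeta-\lambda_k}+2\,\partial_{\lambda_k}G\Big).
\ee
Take $G=Q^{r-1}\bar Q^r$ with $r$ an integer, and let $\kappa=|\zeta|/(N\eta)$. Since $|\partial_{\lambda_k}Q|=4|\zeta V|/(N|\zeta-\lambda_k|^2)$, we get
$$\E|Q|^{2r}\le C_r\big(\kappa\,\E|V||Q|^{2r-1}+\kappa^2\,\E|V|^2|Q|^{2r-2}\big).$$
H\"older's inequality gives $\|Q\|_{2r}\le C_r\kappa\|V\|_{2r}$. With $|V|\le|V_0|+|Q|^{1/2}$, this implies $\|Q\|_{2r}\le C_r(\kappa|V_0|+\kappa^2)$. In our domain $\arg V_0\in[\pi/8,7\pi/8]$, so $|V+V_0|\ge\im V_0\ge c|V_0|$. If $|V_0|\ge\kappa$ we use $|V-V_0|\le C|Q|/|V_0|$, and otherwise $|V-V_0|\le2|V_0|+|Q|^{1/2}$. In both cases $\|V-V_0\|_{2r}\le C_r\kappa$. $\Box$

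\begin{lemma}\label{rigidity}
There is $\ell=\ell(\Lambda)\ge1$, with $\|\ell\|_r\le C_r$ for all $r$, such that for all $j\le n$
\be\label{rig}
-\ell j\le\frac{\lambda_j-\lambda_+}\delta\le\ell-cj^{2/3},\qquad
\sum_{k=1}^n\frac{|\lambda_k-\bar\lambda_k|}{\delta k^{2/3}}\le\ell\ln^3p,\qquad
\sum_{k=j}^n\frac{|\lambda_k-\bar\lambda_k|}{\delta k}\le\ell j^{-1/4}.
\ee
\end{lemma}
\pf
Let $\cN(E)$ and $\bar\cN(E)$ count the $\lambda_k$ and the $\bar\lambda_k$, $k\le n$, that are at least $E$. If $\cT_N\le2^m$, then $\cN(\lambda_+)\le2\eta|\im S(\lambda_++i\eta)|$ with $\eta=2^m\delta$. By Lemma \ref{local} and (\ref{S0}), the right side has norm at most $C_r4^m$. Summing over $m\ge0$ with the help of (iii), we get $\|\cN(\lambda_+)\|_r\le C_r$.

Let $E=\lambda_+-u\delta\in[\lambda_-,\lambda_+]$ and $\eta=\delta(1+u)^{-2}$. By (\ref{density}), the $\varrho$-mass within distance $t\eta$ of $E$ is at most $Ct^{3/2}$ for $t\ge1$. Hence the kernel $\eta^2/((E-\lambda)^2+\eta^2)$ has integral at most $C$ against $\varrho$, and at most $C+\eta|\Delta(E+i\eta)|$ against $|\nu|$. For $\lambda\ne E$, a constant multiple of this kernel bounds the modulus of
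$$\pi1_{\lambda>E}-\im\ln(E+i\eta-\lambda)+\eta\,\re(E+i\eta-\lambda)^{-1}.$$
Therefore $\|\pi\nu((E,\infty))-\im\cL(E+i\eta)\|_r\le C_r$. The case $u=0$ bounds $\im\cL(\lambda_++i\delta)$. We join $\lambda_++i\delta$ to $E+i\eta$ by two vertical segments and a horizontal one at height $\delta(1+u)$, and integrate Lemma \ref{local} along this path. The result is
$$\|\cN(E)-\bar\cN(E)\|_r\le C_r\ln(2+u).$$

Now consider $W_j=\sum_{k\le j}|\lambda_k-\bar\lambda_k|=\int|\min(\cN,j)-\min(\bar\cN,j)|\,dE$, and estimate it in $L^r$. The part of $[\lambda_-,\lambda_+]$ where $\bar\cN\le2j$ contributes at most $C_r\delta j^{2/3}\ln(2j)$. On the rest of this interval the integrand is at most $2(\cN-\bar\cN)^2/\bar\cN$, and $\bar\cN\asymp u^{3/2}$, so the contribution is at most $C_r\delta$. The region $E>\lambda_+$ gives at most $\cN(\lambda_+)(\lambda_1-\lambda_+)_+$, again of norm at most $C_r\delta$. Below $\lambda_-$ the integrand is bounded by its value at $\lambda_-$ and vanishes below $\lambda_n$, while $\|(\lambda_--\lambda_n)_+\|_r\le C_r\delta p^{1/6}$ by (ii). Altogether $\|W_j\|_r\le C_r\delta j^{2/3}\ln(2j)$.

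Summing the $r$-th moments over dyadic $j$, we see that $\max_jW_j/(\delta j^{2/3}\ln^2(2j))$ has bounded moments. Let $\ell$ be a large multiple of one plus this maximum. The last two bounds in (\ref{rig}) follow by dyadic summation. The first follows from $\bar\lambda_j-W_j\le\lambda_j\le j^{-1}(\sum_{k\le j}\bar\lambda_k+W_j)$. $\Box$

\medskip
Write $\zeta_\eta=\lambda_++i\eta$. For each fixed $k$,
\be\label{gaps}
\max_{j\le n,\,j\ne k}\frac{\delta j^{2/3}}{|\lambda_k-\lambda_j|}=O_P(1),\qquad
\sum_{j\le N,\,j\ne k}\frac{\delta^2}{(\lambda_k-\lambda_j)^2}=O_P(1),\qquad
\sum_{j\le N,\,j\ne k}\frac\delta{\lambda_k-\lambda_j}=N\delta\beta_c+O_P(1).
\ee
The first bound follows from (i) and (\ref{rig}). It gives the second, since $N\delta^2\le C$. The third follows from the second by termwise comparison with $\delta S(\zeta_\delta)=N\delta\beta_c+O_P(1)$.

For $p\asymp N$, results of the following kind are due to Collins-Woodfin and Le \cite{CWL}.

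\begin{proposition}\label{clt}
Let $\chi_N=-(\re\cL(\zeta_\delta)+\frac16\ln p)/\sqrt{\frac23\ln p}$. Then $(\chi_N,\cT_N)$ has the limit stated in Theorem \ref{main}.
\end{proposition}
\pf
Let $w=\sqrt\alpha$, $L=\ln(w/\delta)=\frac23\ln p+O(1)$, and
$$Y=\re\big(\cL(\zeta_\delta)-\cL(\zeta_w)\big)=\int_\delta^w\im\Delta(\zeta_\eta)\,d\eta .$$
At $\eta=w\ln p$ we have $|\cL(\zeta_\eta)|\le(W_n+4w)/\eta=O_P(1)$. Lemma \ref{local} then gives $\cL(\zeta_w)=O_P(\ln\ln p)$, so it suffices to study $Y$. For $\zeta=\zeta_\eta$ with $\delta\le\eta\le w$, we rewrite (\ref{loop}) as
\be\label{loop2}
\E[\Delta G]=\E\Big[\Big(\frac{\zeta\Delta^2}{NV_0}+\frac{M(\zeta,\zeta)}{2V_0}\Big)G+\mathcal XG\Big],\qquad \mathcal X=\frac2{NV_0}\sum_{k\le n}\frac{\lambda_k}{\zeta-\lambda_k}\,\partial_{\lambda_k}.
\ee
Put $\epsilon=\delta^{1/2}\eta^{-3/2}+w^{-1/4}\eta^{-3/4}$, whose integral over $[\delta,w]$ is bounded. We claim that, with errors measured in $L^1$,
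\be\label{three}
\frac{\zeta\Delta^2}{NV_0}+\frac{M(\zeta,\zeta)}{2V_0}=\frac1{4i\eta}+O(\epsilon),\qquad \mathcal X\cT_N=O(\epsilon),\qquad \mathcal XY=\frac i\eta+O(\epsilon).
\ee
We have $|V_0|\asymp\sqrt{w\eta}$ and $\|V-V_0\|_r\le C_r/(N\eta)\le C_r\sqrt{w\delta}$. By Cauchy's estimate, the derivative of $V-V_0$ has norm at most $C_r/(N\eta^2)$. The first relation follows, since $M(\zeta,\zeta)=\partial_\zeta V-1$ and $\partial_\zeta V_0/V_0=1/(2i\eta)+O(1/w)$. The second follows from $|\mathcal X\cT_N|\le2\lambda_1/(N|V_0|\eta\delta)$. For the third,
$$2V_0\,\mathcal XY=M(\zeta,\zeta_w)+M(\zeta,\bar\zeta_w)-M(\zeta,\zeta_\delta)-M(\zeta,\bar\zeta_\delta).$$
By Cauchy--Schwarz, $|M(\zeta,\tilde\zeta)|^2\le|V(\zeta)V(\tilde\zeta)|/|\im\zeta\,\im\tilde\zeta|$. So the first two terms are $O(\epsilon|V_0|)$, and so are the last two when $\eta\le2\delta$. When $\eta>2\delta$, (\ref{M}) shows that $M(\zeta,\zeta_\delta)$ and $M(\zeta,\bar\zeta_\delta)$ both equal $V_0/(i\eta)+O(\epsilon|V_0|)$. This proves (\ref{three}).

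Take $G=\phi(Y,\cT_N)$ real in (\ref{loop2}), and integrate the imaginary part over $\eta$. We obtain
$$\E[(Y+L/4)\phi]=L\,\E\,\partial_Y\phi+O(\|\phi\|_\infty+\|\nabla\phi\|_\infty).$$
The characteristic function $\Psi(t,u)$ of $((Y+L/4)/\sqrt L,\cT_N)$ thus satisfies $\partial_t\Psi=-t\Psi+O(L^{-1/2})$, locally uniformly. Hence $\Psi(t,u)=e^{-t^2/2}\Psi(0,u)+o(1)$, and (i) concludes the proof. $\Box$

\medskip
We turn to the spherical integrals, for which we use the classical saddle point (compare \cite{BL}).

\begin{lemma}\label{sphere}
Let $A,B$ be symmetric matrices, and let the number $g$ exceed the largest eigenvalue of $A$.

(a) $\cS(A)\le e^{N(g-1)/2}\det(g-A)^{-1/2}$.

(b) If $\tr(g-A)^{-1}=N$, the left side of (a) divided by the right side is of order $(N^{-1}\tr(g-A)^{-2})^{-1/2}$. In particular it is at least $cN^{-1/2}$.

(c) For a uniform orthonormal pair $e_\pm$, we have $\E\exp\frac N2(e_+\cdot Ae_++e_-\cdot Be_-)\le e^{\|B\|}\cS(A)\cS(B)$.
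\end{lemma}
\pf
(a) Write $\det(g-A)^{-1/2}=\E\exp\frac12X\cdot(A-g+1)X$ with $X$ a standard Gaussian vector, and apply Jensen's inequality to $|X|^2$.

(b) Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $(g-A)^{-1}$. In polar coordinates, the ratio is the density of $\sum a_kX_k^2$ at its mean $N$, divided by that of $|X|^2$ at $N$. By scaling, it suffices to show that the density at the mean is of order one when $\sum a_k^2=1$. By Laplace inversion it equals
$$\frac1{2\pi i}\int\exp\Big(\frac12\sum_k\big[2a_k\zeta-\ln(1+2a_k\zeta)\big]\Big)d\zeta,$$
where the contour may be taken along the rays $\arg\zeta=\pm2\pi/3$. For $u=te^{\pm2\pi i/3}$, the $t$-derivative of $\re(u-\ln(1+u))$ is $-(t+t^2)/(2-2t+2t^2)$. So the integrand is bounded by $\exp(-c\min(|\zeta|^2,|\zeta|))$, which gives the upper bound. By dominated convergence the integral tends to its Gaussian value as $a_1\to0$, which gives the lower bound for small $a_1$. If $a_1\ge c$, condition on $W=\sum_{k\ge2}a_k(X_k^2-1)$. It is centered, with $\E W^2\le2$ and $\E W^4\le15(\E W^2)^2$, so $\Pp(-C\le W\le0)\ge c$. On this event the density of $a_1(X_1^2-1)$ at $-W$ is bounded below.

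(c) Let $\tilde B$ be the diagonal matrix of the $N-1$ largest eigenvalues of $B$. By interlacing, the average of $\exp(\frac N2e_-\cdot Be_-)$ given $e_+$ is at most the average of $\exp(\frac N2\tilde e\cdot\tilde B\tilde e)$ over unit vectors $\tilde e\in\mathbb R^{N-1}$. The latter is at most $e^{\|B\|}\cS(B)$. To see this, diagonalize $B$ in $\cS(B)$ and apply Jensen's inequality to the last squared coordinate, whose mean is $1/N$. $\Box$

\medskip
For $g>\lambda_1$ define the convex function
$$G_\theta(g)=\frac N2(\theta g-1-\ln\theta)-\frac12\sum_{k\le N}\ln(g-\lambda_k).$$
By Lemma \ref{sphere}, $\ln\cS(\theta\Lambda)=\min G_\theta+O(\ln N)$. Let $\gamma$ be the minimizer of $G_\beta$, and let $d_k=(\gamma-\lambda_k)/\delta$, so that $\sum_k1/d_k=N\delta\beta$. Let $\cG=\{\ell\le N^{1/50}\}$. The probability of its complement decays faster than any power of $N$.

\begin{proposition}\label{spherical}
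(a) On $\cG$, for all $\theta\ge0$, we have $|\ln\cS(\theta\Lambda)-Nf(\theta)|\le N^{1/20}\big(1+N\delta(\theta-\beta_c)_+\big)$.

(b) If $\beta_c\le\beta\le2$, then $1/d_1=2s+O_P(1)$ and
$$\ln\cS(\beta\Lambda)=Nf(\beta)-\frac1{12}\ln p+\sqrt{\tfrac16\ln p}\;\chi_N+s\,\cT_N+O_P(\ln(2+s)).$$
\end{proposition}
\pf
Let $G^0_\theta$ be $G_\theta$ with the nonzero eigenvalues replaced by the density $\varrho$. Its derivative is $(N\theta-S_0)/2$. On $[\lambda_+,\infty)$ it is minimal at $1/\theta+\alpha/(1-\theta)$ if $\theta\le\beta_c$, and at $\lambda_+$ otherwise. The minimum tends to zero with $\theta$, and differentiation in $\theta$ shows that it equals $Nf(\theta)$.

(a) Let $l=N^{1/50}$ and $g_*=\lambda_++l\delta$. For $g\ge g_*$ and $k\le n$, both $g-\lambda_k$ and $g-\bar\lambda_k$ are at least $c\delta k^{2/3}$. So (\ref{rig}), with a comparison of the sum over quantiles with the integral, gives $|G_\theta-G^0_\theta|\le Cl\ln^3p$ there. For $\lambda_1<g<g_*$ we have $g\ge g_*-2l\delta$, so by convexity
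$$G_\theta(g)\ge G_\theta(g_*)-2\big(G_\theta(g_*+l\delta)-G_\theta(g_*)\big)_+ .$$
By (\ref{S0}), $G^0_\theta$ increases by at most $C(l^2+lN\delta(\theta-\beta_c)_+)$ over any subinterval of $[\lambda_+,\lambda_++2l\delta]$. The two minima therefore differ by at most a constant times this quantity.

(b) By (\ref{gaps}), the equation for $\gamma$ reads
$$\frac1{d_1}-\sum_{k\ge2}\frac{d_1}{d_k(d_k-d_1)}=2s+O_P(1).$$
Since $d_k-d_1\le2\ell k$ for $k\le n$, the sum is at least the sum of $1/(4\ell k)$ over $2\le k\le\min(n,d_1/2\ell)$. As $s\ge0$ and $n\to\infty$, this forces $d_1=O_P(1)$. The sum is then $O_P(1)$ by (\ref{gaps}). Thus $1/d_1=2s+O_P(1)$ and $sd_1=O_P(1)$.

For $k\ge2$, the ratios $|\zeta_\delta-\lambda_k|/(\gamma-\lambda_k)$ and their inverses are uniformly $O_P(1)$. A second order expansion and (\ref{gaps}) give
$$\sum_{k\ge2}\ln\frac{\gamma-\lambda_k}{|\zeta_\delta-\lambda_k|}=N\beta_c(\gamma-\lambda_+)+O_P(1),$$
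while the term $k=1$ is $O_P(\ln(2+s))$. By (\ref{S0}), the real part of the primitive of $S_0$ changes by $O(1)$ between $\lambda_+$ and $\zeta_\delta$. Hence
$$G_\beta(\gamma)=Nf(\beta)+s(\cT_N+d_1)-\tfrac12\re\cL(\zeta_\delta)+O_P(\ln(2+s)).$$
Finally, by Lemma \ref{sphere}(b),
$$\ln\cS(\beta\Lambda)-G_\beta(\gamma)=\tfrac12\ln(N\delta^2)-\tfrac12\ln\sum_kd_k^{-2}+O(1)=-\tfrac16\ln p+O_P(\ln(2+s)).\qquad\Box$$

\section{Moments of the normalized partition function}

In this section $0<\beta\le\beta_c+c_0$, where $c_0$ is small. Define
$$R=|q_{12}|+\frac\beta N|\sigma^1\cdot J\sigma^2|,\qquad r_0=\tau+N^{-1/4},\qquad I(r)=Nr^2\min(1,r/\sqrt\alpha).$$
On $\cG$ we have $R\le C$. For $r_0\le r\le C$ we have $I(r)\ge cNr^3$, and also $I(r)\ge cN^{1/6}N\delta r$, because $\delta\le CN^{-1/2}$ and $\delta\sqrt\alpha\le CN^{-2/3}$. So for $\theta\le\beta_c+Cr$ the error in Proposition \ref{spherical}(a) is at most $N^{-1/10}I(r)$.

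\begin{lemma}\label{second}
There are constants $A,c_1>0$ such that on $\cG$, for all $r\ge Ar_0$,
$$\EL\big[\bar Z^2\,\Omega(R\ge r)\big]\le e^{-c_1I(r)},\qquad \EL\bar Z^2\le e^{CNr_0^4}.$$
\end{lemma}
\pf
For two configurations with overlap $q$ we have $(x^1\pm x^2)/\sqrt2=\sqrt{N(1\pm q)}\,e_\pm$, where $e_\pm$ is a uniform orthonormal pair under $\EL$. The fraction of such pairs of configurations is at most $e^{-Nq^2/2}$. On $\cG$, for any diagonal $B$ with $\|B\|\le C$, Lemma \ref{sphere}(c) gives
\be\label{two}
\EL\big[Z^2\,\Omega(1_{q_{12}=q}\,e^{\beta x^1\cdot Bx^2})\big]\le Ce^{-Nq^2/2}\,\cS\big(\beta(1+q)(\Lambda+B)\big)\,\cS\big(\beta(1-q)(\Lambda-B)\big).
\ee

By (\ref{f}), $2\beta_c^2f''\le1$ everywhere, and $2\beta_c^2f''(\theta)=(1-\beta_c)^2/(1-\theta)^2$ for $\theta\le\beta_c$. Let $Ar_0\le r\le1$ with $A$ large. For $-r\le u\le-r/2$ we have $\beta(1+u)\le\beta_c(1-r/4)$. Since $1-\beta_c\le\sqrt\alpha$, it follows that
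$$f(\beta(1+r))+f(\beta(1-r))-2f(\beta)=\beta^2\int_{-r}^r(r-|u|)f''(\beta(1+u))\,du\le\frac{\beta^2}{\beta_c^2}\Big(\frac{r^2}2-\frac{cI(r)}N\Big).$$
Here $\beta^2/\beta_c^2\le1+Cr/A$. For large $A$ the right side is thus at most $r^2/2-cI(r)/N$, with a smaller $c$. We take $B=0$ in (\ref{two}), apply Proposition \ref{spherical}(a), and sum over the at most $N+1$ values of $q$ with $|q|\ge r$. This gives $\EL[\bar Z^2\Omega(|q_{12}|\ge r)]\le e^{-cI(r)}$.

For $|q|\le r$, take $B=\pm r\Lambda$. The two inverse temperatures in (\ref{two}) are $\beta+O(r)$, and their sum is $2\beta+O(r^2)$. So the right side is at most $e^{CNr^2}\cS(\beta\Lambda)^2$. By Markov's inequality, for a large constant $C_1$, the event $\{|q_{12}|\le r,\ R\ge C_1r\}$ contributes at most $e^{-Nr^2}$. We may assume that $R<C_1$ on $\cG$. The first claim follows after rescaling $r$ and $A$.

For the second claim we compare the cube with the sphere, as in \cite{DH1}. The function
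$$\mathcal J(q)=\E\exp\frac{N\beta}2\big((1+q)\,e_+\cdot\Lambda e_++(1-q)\,e_-\cdot\Lambda e_-\big)$$
is even and convex, hence nondecreasing in $|q|$. Its average over the overlap of two uniform points is $\EL Z^2$ on the cube, and $\cS(\beta\Lambda)^2$ on the sphere. For $|q|\le1/2$, by Stirling's formula, the first overlap has point masses at most $CN^{-1/2}e^{-Nq^2/2}$. The second has density at least $c\sqrt N(1-q^2)^{N/2}\ge c\sqrt Ne^{-Nq^2/2-Nq^4}$. Comparing the mass at $q$ with the interval $[|q|,|q|+2/N]$, we see that the values $|q|\le Ar_0$ contribute at most $Ce^{CNr_0^4}$ to $\EL\bar Z^2$. The others contribute at most one, and $Nr_0^4\ge1$. $\Box$

\medskip
We pass to quenched overlaps by Talagrand's combination of a second moment bound with Gaussian concentration \cite[Section 2.2]{talabook}.

\begin{proposition}\label{overlapbound}
For $0\le t\le1$ and each fixed $k\ge1$, we have $\E^{(t)}\Omega(R^k+|\rho_{12}|^k)\le C_kr_0^k$.
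\end{proposition}
\pf
By the Paley--Zygmund inequality, $\Pp(\bar Z\ge\frac12\,|\,\Lambda)\ge e^{-CNr_0^4}$ on $\cG$. In particular $\EL\bar Z^t\ge e^{-CNr_0^4}$ there. Let
$$\mathcal A=\cG\cap\{\bar Z\ge\tfrac12,\ \Omega(R\ge Ar_0)\le1/N\}.$$
By Lemma \ref{second}, the last condition removes a probability at most $4Ne^{-cNr_0^3}$. For small $c_0$ we therefore have $\Pp(\mathcal A)\ge e^{-CNr_0^4}$. On $\mathcal A$,
$$|\nabla_\xi F|^2=\beta^2\,\Omega(q_{12}\,\sigma^1\cdot J\sigma^2)\le\beta N\,\Omega(R^2)\le CNr_0^2 .$$

Let $r_0\le r\le C$. By Gaussian concentration, $\mathrm{dist}(\xi,\mathcal A)\le C\sqrt Nr_0^2+r/r_0$ outside an event of probability $e^{-r^2/2r_0^2}$. Suppose that this bound holds and that $\xi\in\cG$. Then the convexity of $F$ in $\xi$ and Proposition \ref{spherical}(a) give
$$\ln\bar Z\ge-2N^{-1/10}I(r)-CNr_0^3-C\sqrt N\,r\ge-\tfrac14c_1I(r),$$
provided $r\ge A_1r_0$ with a large constant $A_1$.

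Given $\Lambda$, the tilt by $\bar Z^t$ can only lower the probability that $\bar Z<e^{-c_1I(r)/4}$. On the complementary event, $\bar Z^t\le e^{c_1I(r)/2}\bar Z^2$. By Lemma \ref{second},
$$\E^{(t)}\big[1_\cG\,\Omega(R\ge r)\big]\le e^{-r^2/2r_0^2}+e^{CNr_0^4-c_1I(r)/2}\le2e^{-r^2/2r_0^2}\qquad(A_1r_0\le r\le C).$$
We integrate over $r$. Outside $\cG$ we use $R\le1+\beta\lambda_1$ and (ii). Finally, by (\ref{y}),
\be\label{rho}
\rho_{12}=\frac{\beta^2}N\,\sigma^1\cdot J\sigma^2+O(N^{-1/2})
\ee
in every $L^k$ norm under $\E^{(t)}\Omega$. $\Box$

\pf[Proof of Theorem \ref{moments}]
By (\ref{y}), $|y|^2\le2\beta^2\lambda_1+2\beta|g|^2/N$. By (ii), all fixed exponential moments of $\lambda_1$ and $|y|^2$ are therefore bounded under $\E^{(t)}\Omega$. The primed system has $\tau'=\tau+O(1/N)$, so this observation and Proposition \ref{overlapbound} apply to it, after enlarging $\bar\alpha$ and reducing $c_0$. By Cauchy--Schwarz, $\mathcal R_t\le Cr_0^4$. Proposition \ref{cavity} now gives the theorem. $\Box$

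\section{The limiting distribution for the partition function and the overlaps}

Let $\beta_c\le\beta\le\beta_c+c_0$. Define
$$h^2=N\tau^4+\ln N,\qquad b_k=\beta\delta\,\EL\omega(x_k^2),\qquad B_j=\sum_{k\le j}b_k .$$
As an average over the eigenvectors, $\Phi$ is defined for every real spectrum. It is symmetric and convex, with $\partial_{\lambda_k}\Phi=b_k/(2\delta)$. Hence $b_1\ge b_2\ge\dots$. Also $\sum_kb_k=N\delta\beta=\sum_k1/d_k$.

\begin{lemma}\label{entropy}
Uniformly in $j\le n$,
\be\label{Bj}
2s-O_P(1)\Big(h+\frac{h^2}{d_{j+1}}\Big)\le B_j\le2s+O_P(1)\big(j^{1/3}+hj^{-1/6}\big),
\ee
with the convention $d_{N+1}=\infty$.
\end{lemma}
\pf
Let $u_k=b_kd_k$, and let $\Lambda^*$ have entries $\gamma-\delta/b_k$. Convexity gives $\Phi(\Lambda)\le\Phi(\Lambda^*)+\frac12\sum_k(1-u_k)$. Jensen's inequality and Lemma \ref{sphere}(a) give $\Phi(\Lambda^*)\le\ln\cS(\beta\Lambda^*)\le G_\beta(\gamma)+\frac12\sum_k\ln u_k$. With $\varphi(u)=u-1-\ln u$, we obtain from Theorem \ref{moments}
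$$\sum_k\varphi(u_k)\le2\big(G_\beta(\gamma)-\Phi\big)\le2\psi_1+C\ln N=O_P(h^2).$$
Now write
$$B_j=\sum_{k\le j}\frac1{d_k}+\sum_{k>j}\frac{1-u_k}{d_k}.$$
We know that $1/d_1=2s+O_P(1)$. By (\ref{gaps}) and $N\delta^2\le Cn^{-1/3}$, we have $\sum_{2\le k\le j}1/d_k\le O_P(1)j^{1/3}$ and $\sum_{k>j}d_k^{-2}\le O_P(1)j^{-1/3}$. The two bounds follow by Cauchy--Schwarz, since $-C(\sqrt{\varphi(u)}+\varphi(u))\le1-u\le\sqrt{2\varphi(u)}$. $\Box$

\medskip
The next statement is where the condition $\tau p^{1/6}\to0$ enters. It is equivalent to $\sqrt N\tau^2=o(s)$.

\begin{proposition}\label{condensation}
Assume $h=o(s)$, and let $K=\min(n,\lceil s^2\rceil)$. Then $b_1=2s+o_P(s)$ and $B_K-b_1=o_P(s)$.
\end{proposition}
\pf
We have $s\to\infty$, $s^2=o(N)$ and $s\delta\to0$. So $K<N$, and $d_{K+1}/s\to\infty$ in probability. This follows from (\ref{gaps}) if $K<n$, and from $\lambda_{n+1}=0$ if $K=n$. Lemma \ref{entropy} then gives $B_K=2s+o_P(s)$.

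It remains to show that this mass sits on the first eigenvector. Otherwise, a suitable rotation would increase $Z$ by more than Theorem \ref{moments} allows. Fix $\epsilon\in(0,1)$ and $2\le j\le K$. Take an $(\epsilon/j)$-net of the unit sphere of $\mathbb R^j$ with at most $e^{m_j}$ points, where $m_j=j\ln(3j/\epsilon)$. For each point, choose an orthogonal matrix $O$ that sends it to $(1,0,\dots,0)$, and let $O$ act on the first $j$ coordinates of $x$. For every $x$, one of these matrices leaves at most a fraction $\epsilon^2/j^2$ of $\sum_{k\le j}x_k^2$ on the coordinates $2,\dots,j$. Since $\lambda_1-\lambda_j\le2\ell\delta j$,
$$\max_O\,(Ox\cdot\Lambda Ox-x\cdot\Lambda x)\ge\delta\sum_{k\le j}(d_k-d_1-\epsilon^2\ell)\,x_k^2 .$$
Given $\Lambda$, each $Z_O=2^{-N}\sum_\sigma\exp(\frac\beta2Ox\cdot\Lambda Ox)$ has the law of $Z$. For $0<t\le1$, Jensen's inequality and $(\sum Z_O)^t\le\sum Z_O^t$ give
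$$\frac12\sum_{k\le j}(d_k-d_1-\epsilon^2\ell)\,b_k\le\EL\ln\sum_O\frac{Z_O}Z\le\frac{m_j}t+\psi_t .$$
Let $Y_j$ be the right side at $t=\min(1,\sqrt{m_j}/h)$. By Theorem \ref{moments}, $\E Y_j\le C(m_j+h\sqrt{m_j})$. By (\ref{gaps}),
$$\sum_{j/2<k\le j}b_k\le O_P(1)\,j^{-2/3}\big(\epsilon^2\ell B_K+Y_j\big),$$
where the factor $O_P(1)$ does not depend on $j$ or $\epsilon$. We sum over $j=K$ and over the powers of two in $[2,K)$. The mean of $\sum_jj^{-2/3}Y_j$ is at most $C_\epsilon(h+K^{1/3}\ln K)=o(s)$. So $B_K-b_1\le\epsilon^2O_P(s)+o_P(s)$, and $\epsilon$ is arbitrary. $\Box$

\pf[Proof of Theorem \ref{main}]
\textit{The partition function.} Let $e_N$ be a median of $\psi_1$, which obeys the stated bound by Theorem \ref{moments}. We have
$$F=\ln\cS(\beta\Lambda)-\psi_1+(F-\Phi),\qquad F-\Phi=O_P(1+\sqrt N\tau^2)=o_P(\sqrt{\ln p}+s).$$
By Propositions \ref{clt} and \ref{spherical}(b), it remains to show that $\psi_1-e_N=o_P(\sqrt{\ln p}+s)$. Along indices with $N\tau^4\le1$ this follows from Theorem \ref{moments}.

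Along the other indices $s\ge cN^{1/12}$, so $h=o(s)$. By Proposition \ref{condensation}, (\ref{Bj}) and monotonicity, uniformly in $2\le k\le n$,
$$b_k\le\frac{2(B_k-b_1)}k\le\frac{o_P(s)}k+\frac{O_P(1)}{k^{2/3}}.$$
Let $\hat\Lambda$ be an independent copy of $\Lambda$. Convexity, and (\ref{rig}) for both spectra, give
$$\Phi(\hat\Lambda)-\Phi(\Lambda)\ge\sum_{k\le n}\frac{b_k(\hat\lambda_k-\lambda_k)}{2\delta}=s(\hat\cT_N-\cT_N)+o_P(s)+O_P(\ln^3p).$$
Exchanging the two spectra gives the reverse inequality. By Proposition \ref{spherical}(b), $\ln\cS(\beta\hat\Lambda)-\ln\cS(\beta\Lambda)$ has the same expansion up to $o_P(s)$. Hence $\psi_1(\hat\Lambda)-\psi_1(\Lambda)=o_P(s)$. By independence, $\psi_1-e_N=o_P(s)$.

\textit{The overlaps.} The assumptions now give $h=o(s)$ and $N^{-1/2}=o(\tau)$. Let
$$W=\beta\delta x_1^2-\frac1{d_1}=\sum_{k\ge2}\Big(\frac1{d_k}-\beta\delta x_k^2\Big).$$
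Lemma \ref{sphere}(a,b), with $g=\beta\gamma$, gives
$$\EL\big[\bar Z\,\omega(e^{hW/2})\big]\le C\sqrt N\prod_{k\ge2}e^{h/2d_k}(1+h/d_k)^{-1/2}=e^{O_P(h^2)}.$$
By Jensen's inequality, $\frac h2\EL\omega(W_+)\le\psi_1+\ln\EL[\bar Z\omega(1+e^{hW/2})]=O_P(h^2)$. Since also $\EL\omega(W)=b_1-1/d_1=o_P(s)$, we get $\EL\omega(|W|)=o_P(s)$. Thus $\beta x_1^2/(N\tau)\to1$ in probability. By Proposition \ref{condensation}, $\sum_{2\le k\le K}x_k^2=o_P(N\tau)$.

For the remaining coordinates, let $c_k\in[-1,1]$ depend only on $\Lambda$, and put $X=\beta\delta\sum_{k>K}c_kx_k^1x_k^2$. Work on $\cG\cap\{d_{K+1}\ge2h\}$, whose probability tends to one. Apply (\ref{two}) with $B=h\delta\,\mathrm{diag}(c_k1_{k>K})$, and bound the two spherical integrals by Lemma \ref{sphere}(a) with $g=\beta(1\pm q)\gamma$. For fixed $m$,
$$\EL\big[\bar Z^2\,\Omega(1_{|q_{12}|\le mr_0}\,e^{hX})\big]\le CN\sum_{|q|\le mr_0}e^{-Nq^2/2}(1-q^2)^{-N/2}\prod_{k>K}\Big(1-\frac{h^2}{d_k^2}\Big)^{-1/2}=e^{O_P(h^2)}.$$
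By Theorem \ref{moments}, $\ln\bar Z=O_P(h^2)$. So for every $\epsilon>0$,
$$\Omega\big(|q_{12}|\le mr_0,\ X\ge\epsilon s\big)\le e^{O_P(h^2)-\epsilon hs}\to0$$
in probability. Proposition \ref{overlapbound} removes the restriction on $q_{12}$ as $m\to\infty$. We choose $c_k=\pm1$, then $c_k=\pm\lambda_k/\lambda_1$, and use (\ref{rho}). This gives
$$q_{12}=\frac{x_1^1x_1^2}N+o_P(\tau),\qquad \alpha\beta p_{12}=\rho_{12}=\beta^2\lambda_1\,\frac{x_1^1x_1^2}N+o_P(\tau),$$
where the upper indices label replicas. Now $\beta^2\lambda_1\to1$ in probability. By the symmetry $\sigma\to-\sigma$, the signs of the $x_1^a$ are independent and uniform. This proves (\ref{overlaps}). $\Box$

\section{Loss of condensation beyond the threshold}

We now prove Theorem \ref{sharp}. The idea is to test $F$ against the sum of the fourth powers of the entries of an eigenvector. We first need two of these entries in cavity form. Let $l_1\ge\dots\ge l_p$ and $u_1,\dots,u_p$ be the eigenvalues and eigenvectors of $\xi'^T\xi'/N$. The vectors $\pi_j=(\xi_1\cdot u_j,\xi_2\cdot u_j)\in\mathbb R^2$ are independent standard Gaussians, independent of $\xi'$. Put $g_k=\sqrt N(v_{k,1},v_{k,2})$ and $P(a,b)=a^3b-ab^3$.

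\begin{lemma}\label{vector}
For each fixed $k$, $\|P(g_k)-P(\pi_k)\|_2\to0$.
\end{lemma}
\pf
We have $l_k\le\lambda_k$. By (i), and since $1/N=o(\delta)$, the variables $(l_k-\lambda_+)/\delta$ and $(\lambda_k-\lambda_+)/\delta$ have the same limit law. Hence $\lambda_k-l_k=o_P(\delta)$. By (\ref{gaps}), with probability tending to one, $|\lambda_k-l_j|\ge\frac12|l_k-l_j|$ for all $j\ne k$. Also $\sum_{j\ne k}(1+|\pi_j|^2)(l_k-l_j)^{-2}=O_P(\delta^{-2})$.

Let $u$ be the unit eigenvector of $\xi^T\xi/N$ with $v_k=\xi u/\sqrt{N\lambda_k}$. Its eigenvalue equation reads $(\lambda_k-l_j)\,u\cdot u_j=\sqrt{\lambda_k}\,\pi_j\cdot g_k/N$. Since $v_k$ is uniform on the sphere, all moments of $g_k$ are bounded. So $1-(u\cdot u_k)^2=O_P((N\delta)^{-2})=o_P(1)$. Inserting the same equation in $\sqrt{\lambda_k}\,g_k=\sum_j(u\cdot u_j)\pi_j$, we find
$$\sqrt{\lambda_k}\,(1-\Gamma)\,g_k=(u\cdot u_k)\,\pi_k,\qquad \Gamma=\frac1N\sum_{j\ne k}\frac{\pi_j\pi_j^T}{\lambda_k-l_j}.$$
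In $\Gamma$ we replace $\lambda_k$ by $l_k$, and then replace the matrix by its mean given $\xi'$. Each step costs $O_P(1/(N\delta))$, the second by a variance computation. By (\ref{gaps}), after accounting for the different number of zero eigenvalues, this mean is the scalar
$$\beta_c+\frac{\alpha-1}{\lambda_+}+o_P(1)=1-\beta_c+o_P(1).$$
As $\beta_c\sqrt{\lambda_+}=1$, we get $g_k=\pm\pi_k+o_P(1)$. The claim follows because $P$ is even and all moments are bounded. $\Box$

\pf[Proof of Theorem \ref{sharp}]
Here $r_0\asymp\tau$, $h\asymp\sqrt N\tau^2$ and $s\ge cN^{1/6}$. Fix $k$, and let $H_k=\sum_iv_{k,i}^4-3/(N+2)$. This is a spherical harmonic of degree four in $v_k$, so $\sum_{i<j}L_{ij}^2H_k=-4(N+2)H_k$. Also $L_{12}H_k=4N^{-2}P(g_k)$. Integration by parts and the exchangeability of the rows give
\be\label{harmonic}
\E H_k^2\le CN^{-3},\qquad \E\big[P(g_k)\,L_{12}F\big]=\frac{2N(N+2)}{N-1}\,\E[FH_k].
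\ee

We compute the left side of the identity, using $L_{12}F=L_{12}D/D$. By (\ref{varD}), (\ref{LD}) and the bounds of section VI, $\|L_{12}D\|_2\le C\tau^2$ and $\|D-\E_{12}D\|_2\le C\tau$. Since $D\ge1$, the latter gives $\|1/D-1/\E_{12}D\|_4\to0$. At a cost $o(\tau^2)$ we may therefore replace $P(g_k)$ by $P(\pi_k)$, and the denominator $D$ by $\E_{12}D=\omega'(e^{|y|^2})$. Writing $\pi_k=(a,b)$, we have $L_{12}P(\pi_k)=-\re(a+ib)^4$. This polynomial is harmonic, so its average under a shifted standard Gaussian is its value at the shift. As $(\pm1\pm i)^4=-4$,
$$\E_{12}\big[P(\pi_k)\,L_{12}D\big]=\E_{12}\big[D\,\re(a+ib)^4\big]=-4\,\omega'\big(e^{|y|^2}(u_k\cdot y)^4\big).$$
Hence
$$\E\big[P(g_k)\,L_{12}F\big]=-4\kappa_k+o(\tau^2),\qquad \kappa_k=\E\,\frac{\omega'(e^{|y|^2}(u_k\cdot y)^4)}{\omega'(e^{|y|^2})}.$$

The right side of the identity hardly depends on $k$. Let $F^*$ be the value of $F$ after $v_1$ and $v_k$ are exchanged, an operation that preserves the law. By Jensen's inequality, $F-F^*\le\frac\beta2(\lambda_1-\lambda_k)\omega(x_1^2)$. Moreover $\omega(x_1^2)\le N\,\Omega(q_{12}^2)^{1/2}$, and $F-F^*$ has a symmetric law. So (\ref{rig}) and Proposition \ref{overlapbound} give $\|F-F^*\|_2\le C_kN\delta\tau$. Since $\E[F(H_1-H_k)]=\E[(F-F^*)H_1]$, (\ref{harmonic}) yields
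$$|\kappa_1-\kappa_k|\le C_k\,\tau p^{-1/6}+o(\tau^2)=o(\tau^2).$$

On the other hand, the numerators in $\kappa_k$ are diagonal entries of the tensor $\omega'(e^{|y|^2}y^{\otimes4})$, whose squared norm is $\Omega'(e^{|y^1|^2+|y^2|^2}\rho_{12}^4)$. So $\sum_k\kappa_k^2\le C\tau^4$. Together, the two bounds force $\kappa_1=o(\tau^2)$. The denominator in $\kappa_1$ is $O_P(1)$, hence $\omega'((u_1\cdot y)^4)=o_P(\tau^2)$.

By (\ref{y}), the mean of $u_1\cdot y$ given the neurons is $\pm\beta'\sqrt{\lambda_1'/N'}\,x_1'$. Thus $\omega'((x_1')^2)=o_P(N\tau)$. The same holds in mean, because Proposition \ref{overlapbound} gives uniform integrability. Every system satisfying our assumptions is the primed system of another one that satisfies them. This proves $\langle x_1^2\rangle=o(N\tau)$, and so $b_1=o_P(s)$.

At $j=\min(n,\lceil s^3\rceil)$ we have $hj^{-1/6}\le Cs$, because $hn^{-1/6}\asymp\tau s$ and $s^3\ge cN\tau^3$. Since $B_j$ increases with $j$, (\ref{Bj}) gives $B_j\le O_P(1)(s+j^{1/3})$ for all $j\le n$. For a fixed $j$, use $b_k\le b_1$ when $k<j$, and $b_k\le B_k/k$ when $k\ge j$. If $\hat\Lambda$ is an independent copy of $\Lambda$, (\ref{rig}) gives
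$$\sum_{k\le n}\frac{b_k|\hat\lambda_k-\lambda_k|}\delta\le o_P(s)+O_P(1)\big(sj^{-1/4}+\ln^3p\big).$$
As $j$ is arbitrary, this sum is $o_P(s)$.

Let $\hat F$ be the value of $F$ with spectrum $\hat\Lambda$ and the same eigenvectors. By convexity, $(F-\hat F)_+\le\frac\beta2\sum_k\omega(x_k^2)|\hat\lambda_k-\lambda_k|$. Given the two spectra, the mean of the right side is half the sum above. Hence $(F-\hat F)_+=o_P(s)$, and by symmetry $F-\hat F=o_P(s)$. But (\ref{expansion}) would give $F-\hat F=s(\cT_N-\hat\cT_N)+o_P(s)$, which is incompatible with (i). $\Box$

\section{Binary and other patterns}

\pf[Proof of Theorem \ref{binary}]
We use Lindeberg's replacement method, as in \cite{chatterjee}. The assumption on the law forces its first and third moments to vanish, so its first three moments are Gaussian. Let $\Sigma=\sqrt{\ln p}+s$ and $\epsilon=(1-\beta)/4$. Since $\Sigma\le C\sqrt N$, (\ref{cond}) implies $\epsilon N\to\infty$. Let $\phi$ be bounded with four bounded derivatives, and let $c_N$ be the centering in the statement. Constants may now depend on $\phi$.

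Suppose that some entries are Gaussian, the others have the given law, and the entry $\xi_i^\mu$ is frozen at the value $u$. Let $\omega_u$ be the corresponding state. The derivatives of $F$ in $u$ are the cumulants of $\sqrt{\beta/N}\,\sigma_iz_\mu$. Given $\sigma$, the variable $z_\mu$ is Gaussian with variance one and mean $\sqrt\beta\,m$, where $m=N^{-1/2}\sum_j\xi_j^\mu\sigma_j$. Hence
$$\Big|\partial_u^4\,\phi\Big(\frac{F-c_N}\Sigma\Big)\Big|\le\frac C{\Sigma N^2}\,\omega_u(1+m^4),\qquad m^4\le C\epsilon^{-2}\big(\ln^2\epsilon+\epsilon\,e^{\epsilon m^2}\big).$$
The pattern $\mu$ enters the weight of $\sigma$ only through the factor $e^{\beta m^2/2}\ge1$. So $\omega_u(e^{\epsilon m^2})$ is at most the average of $e^{(1-2\epsilon)m^2/2}$ in the system without this pattern. We linearize the square with a Gaussian variable and use the sub-Gaussian bound on the other entries of the pattern. This gives
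$$\E\,\omega_u(e^{\epsilon m^2})\le(2\epsilon)^{-1/2}e^{u^2/(4\epsilon N)}.$$
By Taylor's formula with integral remainder, replacing one entry changes $\E\phi((F-c_N)/\Sigma)$ by at most $C\Sigma^{-1}N^{-2}\epsilon^{-2}\ln^2\epsilon$. There are $Np$ entries, so the total change tends to zero by (\ref{cond}). $\Box$

\section{Conclusion}

Normalizing the partition function by its average at fixed spectrum lets the study of real moments continue past the ergodic phase. For Gaussian patterns, with $p\to\infty$ and $p/N$ bounded, the eigenvectors contribute $O_P(1+\sqrt N\tau^2)$ to the fluctuation of $\ln Z$ near the critical line. A state condensed on the top eigenvector contributes a term of order $\sqrt N\tau p^{-1/6}$. Theorems \ref{main} and \ref{sharp} show that condensation ends where these two scales meet.

Three questions remain open. We have not identified the limit law at $\tau\asymp p^{-1/6}$ or beyond, where Theorem \ref{sharp} only rules out the expansion (\ref{expansion}). We have no formula for $e_N$. For binary patterns, we have not treated the overlaps, nor the vanishing loads that violate (\ref{cond}).

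\begin{thebibliography}{99}

\bibitem{ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, {\em Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{ags} D.J. Amit, H. Gutfreund, H. Sompolinsky, {\em Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. \textbf{55}, 1530--1533 (1985).

\bibitem{BL} J. Baik, J.O. Lee, {\em Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model}, J. Stat. Phys. \textbf{165}, 185--224 (2016).

\bibitem{BD} A. Barra, F. Durante, {\em Existence of the thermodynamic limit for the Hopfield model}, arXiv:2610.41938.

\bibitem{BG} A. Barra, F. Guerra, {\em About the ergodic regime in the analogical Hopfield neural networks. Moments of the partition function}, J. Math. Phys. \textbf{49}, 125217 (2008).

\bibitem{BMP} P. Bourgade, K. Mody, M. Pain, {\em Optimal local law and central limit theorem for $\beta$-ensembles}, arXiv:2103.06841.

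\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, {\em The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{chatterjee} S. Chatterjee, {\em A simple invariance theorem}, arXiv:math/0508213.

\bibitem{CLSX} Y. Cheng, S.-H. Liu, Q.-M. Shao, J.-Y. Xu, {\em Critical-window fluctuations and disorder universality for the Sherrington--Kirkpatrick model}, arXiv:2609.07446.

\bibitem{CL} H. Choo, J.O. Lee, {\em Free energy and fluctuations of generalized bipartite Sherrington--Kirkpatrick models and generalized Hopfield models}, arXiv:2610.29055.

\bibitem{CWL} E. Collins-Woodfin, H.G. Le, {\em An edge CLT for the log determinant of Laguerre beta ensembles}, arXiv:2209.03271; {\em Free energy of the bipartite spherical SK model at critical temperature}, arXiv:2308.15460.

\bibitem{comets} F. Comets, {\em A spherical bound for the Sherrington--Kirkpatrick model}, Ast\'erisque \textbf{236}, 103--108 (1996).

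\bibitem{DS} K.R. Davidson, S.J. Szarek, {\em Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol. I, 317--366, North-Holland, 2001.

\bibitem{DGHL} H. Du, S. Gong, B. Huang, Z. Li, {\em Free energy fluctuations of symmetric perceptron models up to and including criticality}, arXiv:2610.31736.

\bibitem{DH1} H. Du, B. Huang, {\em Fluctuations of the Sherrington--Kirkpatrick free energy at critical temperature}, arXiv:2607.02172.

\bibitem{DH2} H. Du, B. Huang, {\em Overlap distribution of the critical Sherrington--Kirkpatrick model}, arXiv:2608.08752.

\bibitem{hopfield} J.J. Hopfield, {\em Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554--2558 (1982).

\bibitem{JKOP} I.M. Johnstone, Y. Klochkov, A. Onatski, D. Pavlyshyn, {\em Spin glass to paramagnetic transition and triple point in spherical SK model}, arXiv:2104.07629.

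\bibitem{landon} B. Landon, {\em Free energy fluctuations of the 2-spin spherical SK model at critical temperature}, arXiv:2010.06691.

\bibitem{LR} M. Ledoux, B. Rider, {\em Small deviations for beta ensembles}, Electron. J. Probab. \textbf{15}, 1319--1343 (2010).

\bibitem{meckes} E.S. Meckes, {\em The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{RRV} J.A. Ram\'{\i}rez, B. Rider, B. Vir\'ag, {\em Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. \textbf{24}, 919--944 (2011).

\bibitem{tala98} M. Talagrand, {\em Rigorous results for the Hopfield model with many patterns}, Probab. Theory Relat. Fields \textbf{110}, 177--276 (1998).

\bibitem{tala01} M. Talagrand, {\em On the Hopfield model at the critical temperature}, Probab. Theory Relat. Fields \textbf{121}, 237--268 (2001).

\bibitem{talabook} M. Talagrand, {\em Spin Glasses: A Challenge for Mathematicians}, Springer, 2003.

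\bibitem{TAP} D.J. Thouless, P.W. Anderson, R.G. Palmer, {\em Solution of `Solvable model of a spin glass'}, Phil. Mag. \textbf{35}, 593--601 (1977).

\end{thebibliography}
\end{document}
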